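# Spatial-Temporal Moving Target Defense: A One-Sided Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In moving target defense, a defender decides which configuration a system takes next and how long it stays there. Li, Shen and Zheng formulate this as an average-cost semi-Markov decision process. They show that it has an optimal stationary policy and that value iteration eventually produces $\epsilon$-optimal policies. Their argument bounds the span of the iterates by hitting times and then invokes Bather's theory of the nonlinear optimality equation. We give a short, self-contained proof that needs neither step. One minimization over a compact set yields an optimal policy. A linear equation for that policy bounds the iterates from above, and this one-sided bound suffices. The proof gives an error of $O(\log t/t)$ after $t$ iterations.

## 1 Introduction

Moving target defense (MTD) protects a system by reconfiguring it repeatedly, so that an attacker's knowledge goes out of date. Since every move has a cost, both its destination and its timing matter. Li, Shen and Zheng [10] capture the two decisions in a Markov Stackelberg game. Their main result, Theorem 4.3 of [10], states that the defender has an optimal stationary policy and that their value iteration (VI) algorithm eventually produces an $\epsilon$-optimal one.

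The difficulty is that actions form a continuum and a policy may have several recurrent classes. The average cost is therefore not a continuous function of the policy. The proof in [10] has four stages:

1. Mix $n^2$ policies into an irreducible one, and use its hitting times to bound the span of the iterates.
2. Show that a limit point of the iterates solves the optimality equation.
3. Derive optimality and $\epsilon$-optimality from exact and approximate solutions of that equation.
4. Transfer the result from discrete time to the semi-Markov process.

The first stage is proved there. The others are taken from [1, 2, 11].

**Contributions.** We minimize over pairs consisting of a policy and one of its invariant distributions. On these pairs the cost is continuous, which settles existence. We then observe that $\epsilon$-optimality asks only for an *upper* bound on the cost, so an *upper* bound on the iterates is enough. The optimal policy supplies that bound by a one-line induction.

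The proof uses no span seminorm, hitting times, limit points of the iterates, optimality equation or transfer theorem. Its only external inputs are linear algebra, compactness and the existence of long-run frequencies in a finite Markov chain. It is complete at the end of Section 4.3. Section 4.4 is a supplement that corrects the stopping test of [10] and extends optimality to history-dependent policies.

## 2 Related Work

The closest earlier work is that of Bather [1], who studied this iteration for communicating processes, and its treatment by Bertsekas [2]. Our description of their proofs follows [10]. Hordijk and Tijms [7] study value iteration with more general varying discount factors. Schweitzer [17] obtains existence from Brouwer's theorem. After rescaling, the algorithm is a Halpern iteration [5]. Recent analyses of such iterations [9, 18] achieve $O(1/t)$ rates with other weights, but they assume finite action sets and start from a solution of the optimality equations.

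Our ingredients have precedents. Minimizing over invariant distributions goes back to Manne [12]. It appears for compact actions in Martin-Löf [13], and in the "minimum pairs" of Kurano [8] and Hernández-Lerma [6], who also relates such pairs to an optimality inequality. Steering the remaining states into an optimal class is familiar from linear programming methods [3]. The recurrence for successive differences in Step 2 below is the usual one for Bather's and Halpern's iterations, with a maximum in place of a norm. One-sided nonexpansiveness is studied by Gaubert and Vigeral [4], and bounding costs by Bellman residuals goes back to Odoni [14]. What we add is the combination: an upper bound obtained from a single policy replaces both the span bound and the fixed-point theory.

## 3 Model

This section recalls the part of the model in [10] on which the theorem depends.

### 3.1 The Defender

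The configurations form a set $S=\{1,\dots,n\}$. In state $i$, the defender chooses a distribution $\mathbf p$ for the next state and a defending period $\tau\in T$. Here $T$ is either an interval $[\underline\tau,\overline\tau]$ with $\underline\tau>0$, or the grid
$$T_\delta=\{\underline\tau,\underline\tau+\delta,\underline\tau+2\delta,\dots\}\cap[\underline\tau,\overline\tau]$$
searched by the implementation in [10]. We treat both cases together.

The action costs $c(i,\mathbf p,\tau)$, the expected migration cost plus the expected loss against a best-responding attacker. The particular form of $c$ plays no role. A stationary policy, or simply a *policy*, is a choice $u(i)=(\mathbf p_i,\tau_i)$ for each state. We write $u=(P,\boldsymbol\tau)$, where $P$ has rows $\mathbf p_i$.

### 3.2 Defender's Optimization Problem

In this semi-Markov decision process (SMDP), the average cost of $u$ from $s_0=i$ is
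$$z(i,u)=\liminf_{N\to\infty}\frac{\sum_{k<N}c(s_k,u(s_k))}{\sum_{k<N}\tau_{s_k}}.$$
The ratio may be read along sample paths, or with expectations in the numerator and denominator. The proof covers both readings, almost surely in the first. As in [10], the defender seeks a stationary policy that minimizes $z(i,u)$ for all $i$ at once.

## 4 Optimal Moving Target Defense

We first express average costs through invariant distributions. We then describe the algorithm and prove the theorem.

### 4.1 Assumptions

The hypotheses are those of [10].

**Assumption 1.** Every stochastic matrix $P$ is available to the defender.

**Assumption 2.** For each $i$, the cost rate $c(i,\mathbf p,\tau)/\tau$ is a bounded continuous function of $(\mathbf p,\tau)$.

### 4.2 Data Transformation

Fix $0<\gamma<\underline\tau$. Schweitzer's transformation [16] defines a discrete-time Markov decision process (DTMDP) with the same policies and with
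$$\tilde c(u)_i=\frac{c(i,u(i))}{\tau_i},\qquad \tilde P(u)_{ij}=\delta_{ij}+\frac{\gamma}{\tau_i}(p_{ij}-\delta_{ij}).\tag{1}$$

We use two standard facts about a finite Markov chain with matrix $Q$. The limit $Q^*=\lim_N N^{-1}\sum_{k<N}Q^k$ exists, is stochastic, and satisfies $Q^*Q=Q^*$ [15, Appendix A]. By the ergodic theorem, the state frequencies converge along almost every sample path to a probability vector $q$ with $qQ=q$.

The vector of average costs of $u$ in the DTMDP is $\tilde P(u)^*\tilde c(u)$. Call $(\mu,u)$ an *invariant pair* if $\mu$ is a probability row vector with $\mu\tilde P(u)=\mu$.

**Lemma 1.** *In either process, the average cost of $u$ from any initial state equals $\mu\tilde c(u)$ for some invariant pair $(\mu,u)$.*

*Proof.* In the DTMDP, take the corresponding row of $\tilde P(u)^*$. In the SMDP, let $q=qP$ be the limiting state frequencies, expected or pathwise. Put $\sigma=\sum_kq_k\tau_k$ and $\mu_k=q_k\tau_k/\sigma$. The average cost is $\sum_kq_kc(k,u(k))/\sigma=\mu\tilde c(u)$, and (1) gives $\mu(\tilde P(u)-I)=\gamma q(P-I)/\sigma=0$. ∎

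### 4.3 Value Iteration Algorithm

#### 4.3.1 Additional Notations

Let $\mathbf e$ be the all-ones vector and let $H(x)=\max_ix_i$. The function $H$ is subadditive and positively homogeneous. Inequalities between vectors are coordinatewise. Define
$$F(x)=\min_u\,[\tilde c(u)+\tilde P(u)x].$$
The minimum is taken state by state and is attained by compactness. If $u$ attains $F(y)$, then $F(x)-F(y)\le\tilde P(u)(x-y)$. Hence
$$H(F(x)-F(y))\le H(x-y).\tag{2}$$

#### 4.3.2 The VI Algorithm

From an arbitrary $V^0\in\mathbb R^n$, Algorithm 1 of [10] computes
$$V^{t+1}=F(\kappa_tV^t),\qquad \kappa_0=\tfrac12,\qquad \kappa_t=\frac{t}{t+1}\quad(t\ge1).$$
A *policy of step $t$* is any policy attaining $F(\kappa V^t)$, where $\kappa\in\{\kappa_t,1\}$. We allow $\kappa=1$ because the output line of the algorithm omits the discount factor. A policy is *$\epsilon$-optimal* if its average cost exceeds the optimum by at most $\epsilon$ from every initial state.

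#### 4.3.3 Theoretical Analysis

The following is Theorem 4.3 of [10], with a rate added.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *Some stationary policy is optimal from every initial state, in both the DTMDP and the SMDP. Its average cost is the same number $\lambda$ in all these cases.*
2. *For every $V^0$ there is a constant $K$ such that every policy of step $t\ge1$ has average cost at most $\lambda+K(1+\ln t)/t$, from every initial state and in both processes. In particular, for each $\epsilon>0$, all policies from some step onward are $\epsilon$-optimal.*

The invariant pairs form a nonempty compact set on which $\mu\tilde c(u)$ is continuous. We may therefore define
$$\lambda=\min\{\mu\tilde c(u):(\mu,u)\text{ is an invariant pair}\}.$$
Both parts of the theorem follow from one linear equation.

**Lemma 3.** *There are a policy $u^*$ and a vector $h$ such that*
$$\tilde c(u^*)+\tilde P(u^*)h=h+\lambda\mathbf e.\tag{3}$$

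*Proof.* Take a minimizing pair $(\mu,u)$, let $R$ be the support of $\mu$, and fix $j\in R$. Let $u^*$ agree with $u$ on $R$ and take the action "move to $j$ with period $\underline\tau$" elsewhere. Put $Q=\tilde P(u^*)$ and $f=\tilde c(u^*)-\lambda\mathbf e$. Nothing has changed on $R$, so $\mu Q=\mu$ and $\mu f=0$.

Under $Q$, a state $i\notin R$ cannot be entered from any other state. Indeed, states outside $R$ either stay put or move to $j$, and $0=\mu_i=\sum_{k\in R}\mu_kQ_{ki}$ excludes entry from $R$.

Let $\nu$ be any real row vector with $\nu Q=\nu$. For $i\notin R$ we get $\nu_i=\nu_iQ_{ii}=(1-\gamma/\underline\tau)\nu_i$, so $\nu_i=0$. For small $s>0$, the vectors $\mu\pm s\nu$ are therefore nonnegative and nonzero. After normalization they form invariant pairs with $u^*$. Minimality gives $(\mu\pm s\nu)f\ge0$, and hence $\nu f=0$.

Thus $f$ is orthogonal to the left null space of $I-Q$. It follows that $f=(I-Q)h$ for some $h$, which is (3). ∎

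*Proof of Theorem 2.* By Lemma 1, no policy costs less than $\lambda$. Multiplying (3) by $\mu$ gives $\mu\tilde c(u^*)=\lambda$ for every invariant pair $(\mu,u^*)$. By Lemma 1 again, $u^*$ costs exactly $\lambda$ from every state in both processes. This proves part 1.

For part 2, subtract $\lambda$ from all cost rates. This lowers every average cost by $\lambda$. It changes each $V^t$ only by a multiple of $\mathbf e$, so the policies of each step stay the same. We may thus assume $\lambda=0$.

*Step 1: the iterates are bounded above.* Add a multiple of $\mathbf e$ to $h$ so that $h\ge0$ and $h\ge V^0$. This preserves (3). If $V^t\le h$, then $\kappa_tV^t\le h$, and so
$$V^{t+1}\le\tilde c(u^*)+\tilde P(u^*)h=h.$$
Hence $H(V^t)\le B:=H(h)$ for all $t$.

*Step 2: the increments are small from above.* Let $d_t=H(V^{t+1}-V^t)$. For $t\ge2$,
$$\kappa_tV^t-\kappa_{t-1}V^{t-1}=\frac{t-1}{t}(V^t-V^{t-1})+\frac{V^t}{t(t+1)}.$$
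By (2), $t\,d_t\le(t-1)d_{t-1}+B/(t+1)$. Summing gives $t\,d_t\le d_1+B\ln t$ for all $t\ge1$.

*Step 3: the cost is small.* Let $x=\kappa V^t$ with $\kappa\in\{\kappa_t,1\}$. Then
$$F(x)-x=[F(\kappa V^t)-F(\kappa_tV^t)]+[V^{t+1}-V^t]+(1-\kappa)V^t,$$
so
$$H(F(x)-x)\le(\kappa-\kappa_t)B+d_t+(1-\kappa)B\le\frac{d_1+B(1+\ln t)}{t}.\tag{4}$$
If $u$ attains $F(x)$ and $(\mu,u)$ is an invariant pair, then
$$\mu\tilde c(u)=\mu\big(F(x)-\tilde P(u)x\big)=\mu(F(x)-x)\le H(F(x)-x).\tag{5}$$
Lemma 1 now gives part 2 with $K=|d_1|+B$. ∎

**The grid.** With $T=T_\delta$, the theorem concerns the optimum $\lambda_\delta$ over the grid. This tends to the optimum $\lambda$ over the interval as $\delta\to0$. To see it, take a minimizing pair $(\mu,u)$ for the interval. Round each $\tau_k$ down to $\tau'_k\in T_\delta$ to obtain $u'$, and let $\mu'$ be the probability vector with $\mu'_k\propto\mu_k\tau'_k/\tau_k$. By (1), $(\mu',u')$ is an invariant pair, so
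$$\lambda\le\lambda_\delta\le\mu'\tilde c(u')\longrightarrow\lambda.$$
For small enough $\delta$, the grid algorithm is therefore eventually $\epsilon$-optimal for the continuous problem too. Some condition on $\delta$ is necessary, since a fixed grid can miss the best period.

### 4.4 Stopping Rule and History-Dependent Policies

Theorem 2 concerns the sequence of policies and does not depend on this section. Algorithm 1 of [10] also has an exit test,
$$\max_i|V^{t+1}_i-V^t_i|-\min_i|V^{t+1}_i-V^t_i|<\epsilon.\tag{6}$$
Write $L(x)=\min_ix_i$ and $\|x\|=H(x)-L(x)$. The proof sketch in [10] identifies (6) with the residual test $\|F(V^t)-V^t\|\le\epsilon$. The two tests differ, and (6) can stop too early.

**Example 4.** Take two states, $T=\{1\}$ and $\gamma=1/2$. Let there be no attack losses, and let the migration costs be $m_{11}=1$, $m_{22}=2$ and $m_{12}=m_{21}=10$. Then $\lambda=1$. From $V^0=0$ we get $V^1=(1,2)$ and $V^2=(3/2,3)$. With $\epsilon=3/4$, test (6) stops here. The returned policy never leaves its current state, so from state 2 it costs $2>\lambda+\epsilon$.

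The residual test is valid, as the next result shows.

**Proposition 5.** *Let Assumptions 1 and 2 hold, and let $x^t$ be $\kappa_tV^t$ or $V^t$.*

1. *Both $\|V^{t+1}-V^t\|$ and $\|F(x^t)-x^t\|$ tend to zero, so both tests are eventually met.*
2. *If $\|F(x)-x\|\le\epsilon$, then every policy attaining $F(x)$ is $\epsilon$-optimal.*
3. *With costs defined through expectations, no randomized history-dependent policy costs less than $\lambda$ in either process.*

*Proof.* Let all cost rates lie in $[b,b+\beta]$, and put $\theta=\gamma/\underline\tau$. Every coordinate of $F(x)$ is at least $b+L(x)$. Moving with period $\underline\tau$ to a state where $x$ is least shows that every coordinate is at most $b+\beta+(1-\theta)H(x)+\theta L(x)$. Hence
$$\|F(x)\|\le\beta+(1-\theta)\|x\|,$$
and by induction $\|V^t\|\le\max\{\|V^0\|,\beta/\theta\}$. Since $\|x\|=H(x)+H(-x)$, the span is subadditive, positively homogeneous and satisfies (2). So Step 2 and (4) hold with $\|\cdot\|$ in place of $H$ and this bound in place of $B$. This proves part 1.

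Fix $x$ and let $a=L(F(x)-x)$. Consider any action $(\mathbf p,\tau)$ at a state $i$, with cost $c$ and transformed data $\tilde c,\tilde{\mathbf p}$. Then
$$\tilde c+\tilde{\mathbf p}x-x_i\ge a,\qquad\text{equivalently}\qquad c+\gamma(\mathbf px-x_i)\ge a\tau.$$
Sum the first inequality over $N$ steps of the DTMDP, or the second over $N$ steps of the SMDP, and take expectations. The terms in $x$ telescope to a bounded quantity, while the elapsed time grows at least linearly in $N$. So every policy, history-dependent or not, costs at least $a$. In particular $a\le\lambda$.

By (5), a policy attaining $F(x)$ costs at most $a+\|F(x)-x\|$. This proves part 2, and it also gives $a\ge\lambda-\|F(x)-x\|$. Taking $x=x^t$ and letting $t\to\infty$ proves part 3. ∎

## 5 Conclusions

The main theorem of [10] follows from a minimum over invariant pairs, a linear equation and a telescoping upper bound. In the proof of that theorem, the defender's freedom to move anywhere is needed only to direct the remaining states into the support of a minimizing pair. The convergence argument then uses only a vector $h$ with $F(h)\le h+\lambda\mathbf e$, and it never bounds the iterates from below. We have not determined whether the logarithm in the rate can be removed for the weights $\kappa_t=t/(t+1)$.
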